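# Resilient Encoders from Pure Action Profiles. A Short Proof of the Folk Theorem with Virtually Perfect Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder who sees the actions in a repeated finite game can use a public signal to tell the players what their private signals have missed. Le Treust and Lasaulce gave a folk theorem for this setting and derived it from a coding theorem for arbitrarily varying sources. We prove their folk theorem in full, without a coding theorem or a statistical test. The proof uses a plan of pure actions and one inequality counting the encoder's messages. Every block in which at most one player leaves the plan is decoded with zero error.

We also give a short treatment of the coding problem, in which the deviator's actions are independent of the other players' actions and do not react to signals. We determine the threshold rate, leaving aside the case of equality. This yields the earlier coding theorem for two players, and for any number of players once its auxiliary graph is corrected. A three-player example shows that a correction is necessary. The folk theorem holds with either graph.

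## 1 Introduction

Cooperation in a repeated game rests on the ability to notice a deviation. In the prisoner's dilemma, for instance, a threat to retaliate means nothing if defection leaves no trace. Le Treust and Lasaulce [10] proposed to supply the missing observations through an encoder. This agent has no utility, observes all actions, and broadcasts one symbol per stage from a fixed alphabet $\mathcal S_0$. The players have *virtually perfect monitoring* (VPM) if they can reconstruct past blocks of actions even when one of them deviates.

The main result of [10], its Theorem 2, concerns a set $\mathcal R$ of mixed action profiles defined by an information constraint. It states that every individually rational vector in the convex hull of the utilities of $\mathcal R$ is a uniform equilibrium utility, and that VPM can be implemented for it. The proof starts from a coding theorem, which uses a test to select a suspect, a division into long and short subsequences, and random binning. The players then apply typicality tests to the decoded blocks. Five lemmas control the resulting errors and utilities.

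The present proof needs none of these steps. The information constraint implies that, against any pure profile in the support of an element of $\mathcal R$, a deviator's action can be identified with $|\mathcal S_0|-1$ colors. Those pure profiles already generate the required utilities. To report a block of $n$ stages, the encoder says that nobody deviated, or else names one of the $K$ players and lists his $n$ colors. This is possible because
$$1+K(|\mathcal S_0|-1)^n\le |\mathcal S_0|^n$$
for large $n$. The classical trigger argument finishes the proof.

The coding theorem, Theorem 1 of [10], is of independent interest, so we treat it too. With its auxiliary graph exactly as formally defined, it is false for three players. We prove a sharp replacement by choosing a partition of minimum weight.

Sec. 2 reviews earlier work. Sec. 3 states the coding result, and Sec. 4 states the folk theorem and applies it to the prisoner's dilemma. Sec. 5 concludes. The two theorems are proved in App. A and App. B, which are independent. A reader interested only in the folk theorem needs Sec. 3.1, Definition 2, Sec. 4.1 and App. B.

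## 2 Related works

A first line of work concerns source coding with side information. Slepian and Wolf [12] treated vanishing error, and Witsenhausen [14] related zero error to graph coloring. Ahlswede [1] treated arbitrarily varying correlated sources under an entropy positiveness condition. Our threshold is a worst-case conditional entropy, as in his theorem, and we claim no novelty for its form. The idea of sending a deviator's name and the colors of his actions comes from Le Treust and Lasaulce [9, 10].

The exchange argument in App. A is due to Lovász [11]. Csiszár and Körner [5] used it to construct codes for sources with side information, and their paper is the closest precedent for our Lemma 1. We use a version with several decoders, in which the weight of a pair is the overlap of two likelihoods. The list count in App. A.2 is standard in the method of types [4]; see also [8, Lemma 3]. A recent alternative to graph decomposition, based on expurgation, appears in [6].

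A second line of work concerns folk theorems. Following a deterministic sequence of pure profiles and holding the first deviator to his min-max level is the classical argument under perfect monitoring [2, 13]; see [7] for deterministic plans with discounting. Our contribution is to observe that the constraint of [10] leaves enough capacity to run this argument and also transmit the actions. We know of no earlier proof of the folk theorem of [10] other than the original one.

## 3 Monitoring an arbitrarily varying source of actions

### 3.1 Setting

All action and signal sets are finite, and logarithms are to base 2. The players are $k\in\mathcal K=\{1,\dots,K\}$, and $\mathcal A=\prod_k\mathcal A_k$ is the set of action profiles. A mixed profile is a product distribution $P=P_1\otimes\dots\otimes P_K$. We identify an action with the point mass on it, and write $m=|\mathcal S_0|$.

When $a$ is played, a profile of private signals is drawn from a memoryless transition $\daleth(\cdot\mid a)$, with marginals $\daleth(s_k\mid a)$. The *observation* of player $k$ is $y_k=(a_k,s_k)$, an element of $\mathcal Y_k=\mathcal A_k\times\mathcal S_k$. Its law given $a$ is denoted by $W_k(\cdot\mid a)$. We write $a^n=(a(1),\dots,a(n))$ for a block and use bold letters for random variables. For a distribution $\pi$ on $\mathcal A$, the entropy $H_\pi(\mathbf a\mid\mathbf y_k)$ refers to the joint law $\pi(a)W_k(y_k\mid a)$.

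### 3.2 Information constraints for resilient coding

The next two definitions restate those of [10].

**Definition 1 (Source, code and VPM).** Fix a mixed profile $P$. A *state* $v$ consists of a player $i$ and an arbitrary distribution of his action sequence. Independently of that sequence, the others play i.i.d. according to $P_{-i}$. The signals are then drawn through $\daleth$.

A *code* of length $n$ consists of maps $f_0:\mathcal A^n\to\mathcal S_0^n$ and $g_k:\mathcal S_0^n\times\mathcal Y_k^n\to\mathcal A^n$. Its error is
$$P_e=\sum_{k}\sup_v\ \mathbb P_v\big(g_k(f_0(\mathbf a^n),\mathbf y_k^n)\ne\mathbf a^n\big).$$
The players have VPM of the source if there are codes with arbitrarily small error.

**Definition 2 (Auxiliary graph and information constraint).** The graph $\mathcal G_i(P)$ has vertex set $\mathcal A_i$. Distinct actions $x,x'$ are adjacent if there are $a_{-i}\in\operatorname{supp}P_{-i}$, a player $k$ and a signal $s_k$ with
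$$\daleth(s_k\mid x,a_{-i})>0\quad\text{and}\quad\daleth(s_k\mid x',a_{-i})>0 .$$
Let $\chi_i(P)$ be its chromatic number, and put
$$\mathsf R^\star(P)=\max_i\Big[\max_{k\in\mathcal K,\ x\in\mathcal A_i}H_{x\otimes P_{-i}}(\mathbf a\mid\mathbf y_k)+\log\chi_i(P)\Big].\tag{1}$$
The information constraint set is $\mathcal R=\{P:\mathsf R^\star(P)<\log m\}$.

The entropy in (1) is the one written $H(\mathbf a_{-i,k}\mid\mathbf s_k(x),\mathbf a_k)$ in [10]. The decoder of [10] recovers the deviator's action from its color before learning the other actions. That step calls for a slightly different graph.

**Definition 3 (Corrected graph).** Distinct actions $x,x'\in\mathcal A_i$ are adjacent in $\mathcal G_i'(P)$ if some observation of some player has positive probability under both $x\otimes P_{-i}$ and $x'\otimes P_{-i}$. Let $\chi_i'(P)$ be the chromatic number of this graph. Define $\mathsf R'(P)$ by (1), with $\chi_i'$ in place of $\chi_i$.

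**Theorem 1 (Coding result).** *For a mixed profile $P$, let*
$$\mathsf R_0(P)=\max_{i,k\in\mathcal K}\ \max_{Q\in\Delta(\mathcal A_i)}H_{Q\otimes P_{-i}}(\mathbf a\mid\mathbf y_k).$$

*(a) If $\mathsf R_0(P)<\log m$, the players have VPM of the source of Definition 1.*

*(b) If $\mathsf R_0(P)>\log m$, they do not.*

*(c) One always has $\mathsf R_0(P)\le\mathsf R'(P)$. Moreover, $\mathsf R'(P)\le\mathsf R^\star(P)$ if $K=2$, if $P$ is pure, or if all the probabilities $\daleth(s_k\mid a)$ are positive.*

Theorem 1 of [10] asserts that $\mathsf R^\star(P)<\log m$ implies VPM. Parts (a) and (c) prove this in the three cases just listed. They also prove it in general for any auxiliary graph containing $\mathcal G_i'(P)$. This covers the informal description of the graph in [10], if "the same signal" is allowed to arise from different actions of the other players. With Definition 2 taken literally, the assertion fails.

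**Example.** Take $K=3$, $\mathcal A_k=\mathbb Z/3\mathbb Z$ and $m=2$. Every player receives the signal $a_1+a_2+a_3$. Under $P$, players 1 and 3 play $0$ and player 2 plays uniformly.

For fixed $a_{-i}$, the signal determines $a_i$, so every $\chi_i(P)$ equals 1. Under $x\otimes P_{-i}$, only $\mathbf a_2$ can be random, and the signal determines it. Thus $\mathsf R^\star(P)=0<\log m$. But if player 1 also plays uniformly, then
$$H(\mathbf a\mid\mathbf y_3)=H(\mathbf a_1,\mathbf a_2\mid\mathbf a_1+\mathbf a_2)=\log3>\log m .$$
By part (b), VPM is impossible.

## 4 Equilibrium utilities of the repeated game with an encoder

### 4.1 The game and the main result

Player $k$ has a stage utility $u_k:\mathcal A\to\mathbb R$, extended to mixed profiles by expectation, and $u=(u_k)_k$. A strategy $\sigma$ of the encoder chooses each public signal as a function of the earlier action profiles and public signals. A behavior strategy $\tau_k$ chooses a mixed action as a function of the earlier observations of player $k$ and the earlier public signals. Put
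$$\gamma_k^T(\sigma,\tau)=\mathbb E_{\sigma,\tau}\Big[\frac1T\sum_{t=1}^Tu_k(\mathbf a(t))\Big].$$

**Definition 4 (Uniform equilibrium).** The pair $(\sigma,\tau)$ is a uniform equilibrium with utility $U\in\mathbb R^K$ if:

(i) $\gamma_k^T(\sigma,\tau)\to U_k$ for every $k$;

(ii) for every $\varepsilon>0$ there is $\bar T$ such that $\gamma_i^T(\sigma,\tau_i',\tau_{-i})\le\gamma_i^T(\sigma,\tau)+\varepsilon$ for all $T\ge\bar T$, all $i$ and all $\tau_i'$.

**Definition 5 (Individual rationality).** The min-max level of player $i$ is
$$\upsilon_i=\min_{P_{-i}}\max_{x\in\mathcal A_i}u_i(x,P_{-i}),$$
where the minimum is over product distributions. The set $IR$ consists of the vectors $U$ with $U_i\ge\upsilon_i$ for all $i$.

**Theorem 2 (Folk theorem with VPM).** *Every $U\in(\operatorname{conv}u(\mathcal R))\cap IR$ is the utility of a uniform equilibrium that implements VPM with zero error. Precisely, the equilibrium has a main plan and a block length $n$ with the following property. Whenever at most one player departs from the main plan during a block, every player recovers all action profiles of that block by the end of the next block.*

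*The same holds if $\mathcal R$ is defined with $\mathsf R'$ in place of $\mathsf R^\star$.*

This gives both assertions of Theorem 2 of [10], for every number of players and every monitoring structure. The deviator may use any behavior strategy, including one that reacts to his signals within a block. As in [10], the monitoring guarantee concerns the main plan and unilateral departures from it, and does not extend to the punishment phase. The main plan here is pure, whereas that of [10] is mixed.

The proof also shows what the information constraint is for. The equilibrium conditions use only the deviator's name. Omitting the colors therefore supports every vector in $(\operatorname{conv}u(\mathcal A))\cap IR$ as soon as $m\ge2$, without the monitoring guarantee.

### 4.2 The repeated prisoner's dilemma

The example of [10] has $m=3$ and the following utilities.

| | L | R |
|---|---|---|
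| **T** | (3, 3) | (0, 4) |
| **B** | (4, 0) | (1, 1) |

Each player's signal reports the opponent's action wrongly with probability $\delta/2$, where $\delta\in[0,1]$. For a pure profile, the entropies in (1) vanish and $\chi_i\le2$, so $\mathsf R^\star\le1<\log3$. All four pure profiles thus belong to $\mathcal R$. Theorem 2 gives the whole feasible and individually rational region for every $\delta$, a conclusion reported in [10] for $\delta\le0.31$.

Each player is missing only one binary action, so $\mathsf R_0(P)\le1$ for every mixed profile $P$. By Theorem 1, all these sources admit VPM as well.

## 5 Conclusion

The folk theorem with VPM follows from the classical trigger argument once each mixed profile is replaced by the pure profiles in its support. Entropy matters when one wants to monitor a prescribed mixed source, and the threshold is then $\mathsf R_0$. Theorem 1 does not address the case $\mathsf R_0=\log m$, or deviations from a mixed source that react to signals. Neither is needed for Theorem 2.

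## Appendix A. Proof of Theorem 1

### A.1 From lists to a code

The following lemma gives one deterministic encoder that works for each input separately. For this reason the encoder never has to guess who is deviating.

**Lemma 1.** *Let $V_1,\dots,V_K$ be channels with a common finite input set $Z$ and finite output sets. To each output $y$ of $V_k$, attach a list $L_k(y)\subseteq Z$ of size at most $\ell$. For every integer $M\ge1$, there are a map $f:Z\to\{1,\dots,M\}$ and decoders $g_k$ such that, for all $z\in Z$ and all $k$,*
$$V_k\big(\{y: z\in L_k(y),\ g_k(f(z),y)\ne z\}\mid z\big)\le K\ell/M .$$

*Proof.* Give each pair of distinct inputs the symmetric weight
$$w(z,z')=\sum_k\ \sum_{y:\ z,z'\in L_k(y)}\min\{V_k(y\mid z),V_k(y\mid z')\}.$$
The total weight at any $z$ satisfies
$$\sum_{z'\ne z}w(z,z')\le\sum_k\sum_yV_k(y\mid z)\,|L_k(y)|\le K\ell .$$

Choose $f$ to minimize the total weight of the pairs lying in a common class $f^{-1}(j)$. The weight from $z$ to its own class is at most its weight to any other class, since otherwise moving $z$ would lower the total. Hence
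$$\sum_{z'\ne z:\ f(z')=f(z)}w(z,z')\le K\ell/M.\tag{2}$$

Let $g_k(j,y)$ maximize $V_k(y\mid\cdot)$ over $L_k(y)\cap f^{-1}(j)$, and let it be arbitrary if this set is empty. Suppose that $z\in L_k(y)$ and $z'=g_k(f(z),y)\ne z$. Then $z'$ lies in the same list and class as $z$, and $V_k(y\mid z')\ge V_k(y\mid z)$. So $V_k(y\mid z)$ is the term indexed by $(k,y)$ in $w(z,z')$. Summing over such $y$ and using (2) proves the lemma. ∎

### A.2 Achievability: part (a)

Fix $r$ with $\mathsf R_0(P)<r<\log m$. For a distribution $\nu$ on $\mathcal A\times\mathcal Y_k$, let $F(\nu)$ be the conditional entropy of the first coordinate given the second. The *type* of a sequence is its empirical distribution. Define
$$L_k(y^n)=\{a^n:\ \text{the joint type }\nu\text{ of }(a^n,y^n)\text{ satisfies }F(\nu)\le r\}.$$

**Size of the lists.** There are at most $(n+1)^d$ joint types, where $d=|\mathcal A|\max_k|\mathcal Y_k|$. A sequence $a^n$ having joint type $\nu$ with $y^n$ has probability $2^{-nF(\nu)}$ under $\prod_t\nu(\cdot\mid y(t))$. There are therefore at most $2^{nF(\nu)}$ such sequences. So each list has size at most $\ell=(n+1)^d2^{nr}$.

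**The true block is in the list.** By uniform continuity, there is $\eta>0$, valid for all $k$, such that $\|\nu-\mu\|_2\le\eta$ implies $F(\nu)\le F(\mu)+r-\mathsf R_0(P)$.

Fix a state, with deviator $i$. Condition on his $n$ actions, and let $Q$ be their type. The pairs $(\mathbf a(t),\mathbf y_k(t))$ are then independent. Their joint type $\boldsymbol\nu$ has mean
$$\mu(a,y)=(Q\otimes P_{-i})(a)\,W_k(y\mid a),$$
and $F(\mu)\le\mathsf R_0(P)$. Since $\boldsymbol\nu$ is an average of $n$ independent unit vectors, $\mathbb E\|\boldsymbol\nu-\mu\|_2^2\le1/n$. By Markov's inequality, $\mathbf a^n\notin L_k(\mathbf y_k^n)$ has probability at most $1/(n\eta^2)$. This bound does not depend on the conditioning, so it holds in every state.

**Error probability.** In every state, the law of $\mathbf y_k^n$ given $\mathbf a^n$ is $W_k^{\otimes n}$. Apply Lemma 1 to these channels, with $Z=\mathcal A^n$ and $M=m^n$. The resulting code satisfies
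$$P_e\le\frac K{n\eta^2}+\frac{K^2(n+1)^d\,2^{nr}}{m^n},$$
which tends to 0. ∎

### A.3 Converse: part (b)

Let $(i,k,Q)$ attain $\mathsf R_0(P)$, and let player $i$ play i.i.d. according to $Q$. For a code with $P_e\le\varepsilon\le1/2$, Fano's inequality [3] gives
$$n\mathsf R_0(P)=H(\mathbf a^n\mid\mathbf y_k^n)\le n\log m+H(\mathbf a^n\mid\mathbf y_k^n,f_0(\mathbf a^n))\le n\log m+h(\varepsilon)+\varepsilon n\log|\mathcal A|,$$
where $h$ is the binary entropy. Divide by $n\ge1$ and let $\varepsilon\to0$. Thus VPM implies $\mathsf R_0(P)\le\log m$. ∎

### A.4 Comparison of the rates: part (c)

Under $Q\otimes P_{-i}$, the values of $\mathbf a_i$ compatible with a given observation $y_k$ form a clique of $\mathcal G_i'(P)$. There are at most $\chi_i'(P)$ of them. Hence
$$H(\mathbf a\mid\mathbf y_k)=H(\mathbf a_i\mid\mathbf y_k)+H(\mathbf a\mid\mathbf a_i,\mathbf y_k)\le\log\chi_i'(P)+\sum_xQ(x)H_{x\otimes P_{-i}}(\mathbf a\mid\mathbf y_k)\le\mathsf R'(P).$$

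For the second assertion, it suffices to show that $\mathcal G_i'(P)\subseteq\mathcal G_i(P)$. An edge of $\mathcal G_i'(P)$ comes from profiles $(x,a_{-i})$ and $(x',a_{-i}')$, with $a_{-i},a_{-i}'\in\operatorname{supp}P_{-i}$, that can give some player $k$ the same observation. The observation includes his own action, so $k\ne i$ and $a_k=a_k'$. If $K=2$ or $P$ is pure, then $a_{-i}=a_{-i}'$, and the edge belongs to $\mathcal G_i(P)$. If all signal probabilities are positive, $\mathcal G_i(P)$ is complete. ∎

## Appendix B. Proof of Theorem 2

### B.1 Construction of the strategies

**Main plan.** Let $\mathcal A^\circ$ be the union of the supports of the elements of $\mathcal R$. Each $u(P)$ with $P\in\mathcal R$ is an average of points of $u(\mathcal A^\circ)$. So $U=\sum_a\lambda(a)u(a)$ for some distribution $\lambda$ on $\mathcal A^\circ$.

Fix a sequence $\bar a(1),\bar a(2),\dots$ in $\mathcal A^\circ$ with limiting frequencies $\lambda$. Almost every i.i.d. sample from $\lambda$ is such a sequence. This fixed sequence is the main plan. It satisfies
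$$D_T:=\max_k\ \max_{0\le t\le T}\Big|\sum_{j=1}^t\big(u_k(\bar a(j))-U_k\big)\Big|=o(T).\tag{3}$$

**Colors.** For each $a\in\mathcal A^\circ$, choose $P\in\mathcal R$ with $P(a)>0$. Entropies are nonnegative, so (1) gives $1\le\chi_i(P)\le m-1$ for every $i$. Let $\phi_{i,a}:\mathcal A_i\to\{1,\dots,m-1\}$ be a proper coloring of $\mathcal G_i(P)$. Since $a_{-i}\in\operatorname{supp}P_{-i}$, two distinct actions that can produce the same observation against $a_{-i}$ are adjacent. Therefore, for all $k$ and $y_k$,
$$\phi_{i,a}\ \text{ is injective on }\ \{x\in\mathcal A_i:W_k(y_k\mid x,a_{-i})>0\}.\tag{4}$$
If $\mathcal R$ is defined with $\mathsf R'$, the same argument applies to $\mathcal G_i'(P)$.

**Strategy of the encoder.** Choose $n$ with $1+K(m-1)^n\le m^n$, and divide time into blocks of $n$ stages. The signals in block 1 are arbitrary and are ignored. During block $b+1$, the encoder sends a report on block $b$:

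- If everybody followed the main plan, the report is "no deviation".
- Otherwise, the report names the smallest $i$ who departed from it, and lists the colors $\phi_{i,\bar a(t)}(a_i(t))$ for the stages $t$ of block $b$.

There are at most $1+K(m-1)^n$ reports, so each can be assigned its own word in $\mathcal S_0^n$. Unassigned words are read as "no deviation".

**Strategies of the players.** Everybody follows the main plan until a completed report names a player. Let $i$ be the first player named. At all later stages, the others play a fixed product distribution attaining $\upsilon_i$, and player $i$ plays an arbitrary fixed action.

Denote these strategies by $(\sigma,\tau)$.

### B.2 Virtually perfect monitoring

Suppose that at most one player departs from the main plan in block $b$. If the report is "no deviation", the block coincides with the plan. If it names $i$, then $a_{-i}(t)=\bar a_{-i}(t)$ throughout the block. By (4), each player $k$ then determines $a_i(t)$ from its color and his observation $y_k(t)$. Thus everybody knows block $b$ exactly at the end of block $b+1$.

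### B.3 Conditions (i) and (ii) of Definition 4

Under $(\sigma,\tau)$, the main plan is played forever. So $|\gamma_k^T(\sigma,\tau)-U_k|\le D_T/T$, and (3) gives (i).

Now let player $i$ use any strategy $\tau_i'$. Let $\theta\le\infty$ be the first stage at which his action differs from the plan. If $\theta$ lies in block $b$, the others follow the plan through block $b+1$ and punish him from block $b+2$ onward. Put $c=\max_{k,a}|u_k(a)-U_k|$, and split $\sum_{t\le T}(u_i(\mathbf a(t))-U_i)$ into three parts.

- The stages before $\theta$ follow the plan and contribute at most $D_T$.
- The stages from $\theta$ until the punishment starts number at most $2n$ and contribute at most $2nc$.
- Whether stage $t$ is a punishment stage is determined by the history before $t$. Given such a history, the others play the min-max distribution independently of the action of $i$. The conditional expectation of the term is then at most $\upsilon_i-U_i\le0$.

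Taking expectations gives
$$\gamma_i^T(\sigma,\tau_i',\tau_{-i})\le U_i+\frac{D_T+2nc}{T}\le\gamma_i^T(\sigma,\tau)+\frac{2D_T+2nc}{T}.$$
The last term tends to 0 and depends on neither $i$ nor $\tau_i'$. This proves (ii). ∎
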